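# Stability of Finite Horizon Linear MPC without Terminal Weight: A One-Step Law for the Predicted Terminal State

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the predicted terminal state of model predictive control (MPC) moves when neither a terminal weight nor a terminal constraint is used. The plant is linear, the stage cost is positive definite and quadratic, and the input constraint sets are closed, convex and contain zero. We show that, whatever the horizon, the predicted terminal state obeys the same inequality as the state of one-step MPC. Two results follow. First, if the numerical radius of the plant matrix in the inner product of the state weight is below one, then MPC is globally exponentially stable for every horizon, input matrix, control weight and such constraints. The threshold one cannot be raised at any horizon. Second, for a given plant matrix and state weight, the worst growth rate over all input matrices, control weights and time-varying constraints of this kind is largest at horizon one, where we characterise it exactly. A local result based on the optimal one-step value function allows convex state constraints and open-loop unstable plants.

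## 1. Introduction

Consider MPC of a linear plant $x^+=Ax+Bu$ with the performance index

$$
J=\sum_{i=0}^{N-1} l\big(x(k+i+1|k),u(k+i|k)\big),\qquad l(x^+,u)=|x^+|_Q^2+|u|_R^2, \tag{1}
$$

where $|x|_Q^2=x^TQx$. Repeated minimisation of (1) need not give a stable loop. The usual remedies are a terminal weight and terminal set (Mayne et al., 2000), or a sufficiently long horizon (Primbs & Nevistić, 2000).

Chen (2020) proposed another remedy, intended for short horizons and applicable to nonlinear plants. Assuming that the optimal one-step value function (OSVF) is a control Lyapunov function (CLF), the CMPC algorithm of that paper forces each predicted terminal state into a smaller OSVF sublevel set than the previous one. Its main example is an open-loop stable plant which MPC destabilises. This suggests the question addressed here: *how does the predicted terminal state move when it is left alone, and for which plants does it contract by itself?*

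Existing tools mostly follow the optimal cost. The test of Grüne et al. (2010), extended by Köhler et al. (2023), is tight given only the cost controllability constants. It certifies every horizon if $A$ is a strict contraction in the norm $|\cdot|_Q$, but it can require long horizons when the plant has transient growth. Conditions without a restriction on the horizon were given by Chen (2010) and, for sufficiently large control weights, by Köhler et al. (2023, Remark 4). Bahari Kordabad et al. (2026) characterise when the cost falls by the full stage cost. Without a terminal weight, their condition requires an extra stage to add nothing to the optimal value.

Optimality conditions have also been used in numerical certificates for a fixed horizon (Primbs, 2001), and for worst-case transients of finite horizon LQR over norm-bounded plants (Couthures et al., 2026). No general exact test for a given constrained linear MPC can exist, since its global stability is undecidable (Löfberg, 2026).

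Our answer is as follows. Let $y$ and $y'$ be the terminal states predicted at two successive instants. Under convex input constraints containing zero,

$$
|y'|_Q^2\le y'^TQAy. \tag{2}
$$

For $N=1$ this is the familiar inequality for a proximal map (Moreau, 1965), and the link between numerical ranges and spectra of matrix products is classical (Williams, 1967). Our main observation is that *(2) holds unchanged for every horizon*. It contains neither $N$, $B$, $R$ nor the constraints. It yields a stability condition for all horizons which is strictly weaker than contractivity and has the best possible threshold. It also shows that horizon one is the worst case, in a sense made precise below. To our knowledge these results are new.

Section 2 formulates the problem. Section 3 gives the stability conditions and their proofs. Section 4 determines the worst-case rates and compares the conditions with existing ones. Section 5 returns to the agent of Chen (2020), and Section 6 concludes.

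## 2. Finite Horizon MPC for Linear Systems

Consider the constrained system

$$
x(k+1)=Ax(k)+Bu(k),\qquad u(k)\in\mathcal U(k),\qquad x(k+1)\in\mathcal X\subseteq\mathbb R^n, \tag{3}
$$

with $x(0)=x_0$. The input sets may be constant. If they vary, the controller knows them over its horizon.

- **A1:** $Q\succ0$ and $R\succ0$. The sets $\mathcal X$ and $\mathcal U(k)$ are closed and convex and contain the origin.

Let $\mathbb P_j(k,x)$ be the problem of minimising the cost of $j$ stages from state $x$ at time $k$, subject to (3). When feasible it has a unique solution, called its *plan*. For $j=0$ the plan is empty and its terminal state is $x$. MPC solves $\mathbb P_N(k,x(k))$, $N\ge1$, and applies the first input. The terminal state of this plan is denoted by $x^*(k+N|k)$. We write $J_{\rm cl}(x_0)$ for the total closed-loop cost and $J_\infty^*(x_0)$ for the optimal infinite horizon cost.

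With $G=BR^{-1}B^T$, the unconstrained OSVF and the closed-loop matrix of unconstrained one-step MPC are

$$
m(x)=\min_u l(Ax+Bu,u)=x^TA^T(Q^{-1}+G)^{-1}Ax,\qquad F_1=(I+GQ)^{-1}A. \tag{4}
$$

**Definition 1.** For $W\succ0$, with $z^H$ the conjugate transpose, let

$$
w(W)=\max_{0\ne z\in\mathbb C^n}\frac{|z^HQAz|}{z^HWz}.
$$

Put $W_0=Q$, $W_1=Q+QGQ$, $w_0=w(W_0)$ and $w_1=w(W_1)$.

Thus $w_0$ is the numerical radius of $A$ in the inner product of $Q$, and $w_1\le w_0$. The number $w_0$ is at most the induced norm of $A$ and can be half of it.

**Remark 1.** The number $w_1$ is tied to the OSVF. Write $m(x)=x^TMx$. Then $F_1=W_1^{-1}QA$ and $M=F_1^TW_1F_1$. For $z=F_1x$ we obtain $x^HMx=z^HW_1z$ and $x^HMF_1x=z^HQAz$. So, for invertible $A$, $w_1$ is the numerical radius of $F_1$ in the inner product of the OSVF.

We use a theorem of Ando (1973): a square matrix $S$ satisfies $|z^HSz|\le z^Hz$ for all $z$ if and only if $\begin{bmatrix}I+Z&S^H\\ S&I-Z\end{bmatrix}\succeq0$ for some Hermitian $Z$. For real $S$ one may replace $Z$ by its real part. Take $S=\rho^{-1}W^{-1/2}QAW^{-1/2}$ with $\rho>0$, and $P=W^{1/2}(I+Z)W^{1/2}$. A congruence shows that $w(W)\le\rho$ if and only if some symmetric $P$ satisfies the linear matrix inequality (LMI)

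$$
\begin{bmatrix}\rho^2P&A^TQ\\ QA&2W-P\end{bmatrix}\succeq0. \tag{5}
$$

The diagonal blocks give $0\preceq P\preceq2W$. The matrix $P$ may be singular. It is used only in the analysis.

## 3. Stability without terminal weight or terminal constraint

### 3.1 Conditions valid for every horizon

**Theorem 1 (Global stability under input constraints).** Assume A1 and $\mathcal X=\mathbb R^n$. Let $\rho\in(0,1)$ satisfy $w_0\le\rho$, and let $P$ solve (5) with $W=W_0$. Then the following hold for every $N\ge1$, every $x_0$ and all $k\ge0$.

1. The predicted terminal state contracts:
$$
|x^*(k+1+N|k+1)|_P\le\rho\,\min\big\{|x^*(k+N|k)|_P,\ |x(k+1)|_P\big\}. \tag{6}
$$
2. The origin is globally exponentially stable:
$$
|x(k)|_Q\le\Big(2+\frac{\rho}{\sqrt{1-\rho^2}}\Big)\rho^k|x_0|_W. \tag{7}
$$
3. The closed-loop cost satisfies
$$
J_{\rm cl}(x_0)\le J^*_\infty(x_0)+\frac{4\rho^{2N+2}}{1-\rho^2}|x_0|_W^2. \tag{8}
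$$

**Remark 2.** Inequality (6) has the form of the CMPC update rule, including both of its branches. The OSVF is replaced by $|\cdot|_P^2$, and the subtracted margin by a factor $\rho^2$. The unmodified MPC therefore satisfies a contractive terminal constraint that was never imposed. The constants in (7) and (8) do not depend on $B$, $R$, the constraints or the dimension.

For state constraints and open-loop unstable plants we need the origin to be an interior point of the constraints.

- **A2:** There is $\beta\in(0,\infty]$ such that $l(y,v)\le\beta$ implies $y\in\mathcal X$ and $v\in\mathcal U(k)$ for all $k$.

**Theorem 2 (Recursive feasibility and local stability).** Assume A1 and A2. Let $\rho\in(0,1)$ satisfy $w_1\le\rho$, let $P$ solve (5) with $W=W_1$, and put

$$
\Omega=\{x:\ 2\rho^2|x|_P^2\le\beta\}.
$$

1. If $\mathbb P_N(0,x_0)$ is feasible and $x^*(N|0)\in\Omega$, then MPC is recursively feasible, all predicted terminal states lie in $\Omega$, and $x(k)=O(\rho^k)$.
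2. If $x_0\in\Omega$, then the hypothesis of item 1 holds for every $N\ge1$, and so do (7) and (8) with $W=W_1$.

**Remark 3.** Item 1 requires one check, made on the first plan. Constraints may be active along that plan, and $\Omega$ never enters the optimisation. Without constraints one can take $\beta=\infty$, so that $w_1<1$ gives global stability for every horizon.

### 3.2 Recursive feasibility and stability proof

We compare plans which start from the same state and differ in length by one stage. Let $\Delta u_i$ and $\Delta x_{i+1}$, $0\le i<j$, be the differences between the plans of $\mathbb P_{j+1}(k,x)$ and $\mathbb P_j(k,x)$ on their common stages. Define the *revision*

$$
e=\sum_{i=0}^{j-1}l(\Delta x_{i+1},\Delta u_i).
$$

**Lemma 1.** Assume A1. Let $\mathbb P_j(k,x)$ be feasible, with optimal terminal state $y$. Suppose that $\tilde v\in\mathcal U(k+j)$ and $\tilde y=Ay+B\tilde v\in\mathcal X$. Then $\mathbb P_{j+1}(k,x)$ is feasible, and its optimal value exceeds that of $\mathbb P_j(k,x)$ by at most $l(\tilde y,\tilde v)$. Its last input $v'$ and terminal state $y'$ satisfy

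$$
l(y',v')+e\le y'^TQ\tilde y+v'^TR\tilde v. \tag{9}
$$

In particular, $l(y',v')\le l(\tilde y,\tilde v)$.

*Proof.* Let $\Phi$ be the cost of the first $j$ stages as a function of the first $j$ inputs, and let $U$ solve $\mathbb P_j$. The sequence $(U,\tilde v)$ is feasible for $\mathbb P_{j+1}$, which gives the first two claims.

Let $(U',v')$ solve $\mathbb P_{j+1}$. Then $U'$ is feasible for $\mathbb P_j$. Both feasible sets are convex, so the first-order optimality conditions give

$$
\nabla\Phi(U)^T(U'-U)\ge0,
$$

$$
\nabla\Phi(U')^T(U-U')+2y'^TQ(\tilde y-y')+2v'^TR(\tilde v-v')\ge0.
$$

Since $\Phi$ is quadratic, $(\nabla\Phi(U')-\nabla\Phi(U))^T(U'-U)=2e$. Adding the two inequalities yields (9). For $j=0$ the terms in $\Phi$ are absent and $e=0$. The last claim follows from (9) by the Cauchy–Schwarz inequality. ∎

Put $g(y)=y^TA^TQW^{-1}QAy$. This equals $|Ay|_Q^2$ for $W=W_0$ and $m(y)$ for $W=W_1$.

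**Lemma 2 (One-step law).** Assume A1, and let $\mathbb P_j(k,x)$ be feasible with optimal terminal state $y$. Suppose that either

- (a) $\mathcal X=\mathbb R^n$ and $W=W_0$, or
- (b) A2 holds, $m(y)\le\beta$ and $W=W_1$.

Then $\mathbb P_{j+1}(k,x)$ is feasible, the optimal value increases by at most $g(y)$, and

$$
|y'|_W^2+e\le y'^TQAy,\qquad |y'|_Q^2\le g(y). \tag{10}
$$

*Proof.* In case (a), apply Lemma 1 with $\tilde v=0$ and discard $|v'|_R^2$.

In case (b), let $\tilde v$ be the unconstrained one-step minimiser at $y$. Then $l(\tilde y,\tilde v)=m(y)\le\beta$, so this step is admissible. Lemma 1 applies and gives $l(y',v')\le m(y)\le\beta$.

Let $z$ be the state preceding $y'$ in the new plan. The unconstrained one-step minimiser at $z$ costs $m(z)\le l(y',v')\le\beta$, so it too is admissible. By optimality and uniqueness it equals $v'$. Hence $B^TQy'+Rv'=0$. It follows that $l(y',v')=|y'|_{W_1}^2$, and that the right side of (9) is

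$$
y'^TQAy+(B^TQy'+Rv')^T\tilde v=y'^TQAy.\qquad∎
$$

**Lemma 3.** Let $P$ solve (5) for some $\rho>0$. Then $g(y)\le2\rho^2|y|_P^2$ for all $y$, and (10) implies

$$
|y'|_P^2+2e\le\rho^2|y|_P^2,\qquad |y'|_Q^2\le2\rho^2|y|_P^2. \tag{11}
$$

*Proof.* Evaluating (5) at the vector $(y,-z)$ gives

$$
2z^TQAy\le\rho^2|y|_P^2+2|z|_W^2-|z|_P^2.
$$

The choice $z=\frac12W^{-1}QAy$ gives $g(y)\le\rho^2|y|_P^2+\frac12g(y)$. This proves the first claim, and with (10) the second inequality in (11). The choice $z=y'$, combined with (10), gives the first inequality in (11). ∎

We now arrange the plans in a chain. For $t\ge0$ put $k_t=\max\{t-N,0\}$. Let $\pi_t$ be the plan of $\mathbb P_{t-k_t}(k_t,x(k_t))$, which ends at time $t$, and let $y_t$ be its terminal state. Thus $y_0=x_0$. The plans with $t<N$ are auxiliary. For $t\ge N$, $\pi_t$ is the MPC plan at time $t-N$.

If $\pi_{t-1}$ exists, its part from time $k_t$ onwards solves $\mathbb P_{t-1-k_t}(k_t,x(k_t))$. This is immediate for $t\le N$. For $t>N$ it is the principle of optimality, because $x(k_t)$ is the first predicted state of $\pi_{t-1}$. Hence the passage from $\pi_{t-1}$ to $\pi_t$ is of the kind treated in Lemma 2, with $y=y_{t-1}$ and $y'=y_t$. In case (a) this proves (2). Denote the corresponding revision by $e_t$.

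For $t\ge1$, the state at time $t$ is $y_t$ in $\pi_t$ and is $x(t)$ in $\pi_{t+N-1}$. Between $\pi_{s-1}$ and $\pi_s$ it changes by at most $\sqrt{e_s}$ in the norm $|\cdot|_Q$. Therefore, whenever these plans exist,

$$
|x(t)-y_t|_Q\le\sum_{s=t+1}^{t+N-1}\sqrt{e_s}. \tag{12}
$$

*Proof of Theorem 1.* Case (a) of Lemma 2 applies for all $t\ge1$. By (11),

$$
\rho^{-2t}|y_t|_P^2+2\rho^{-2t}e_t\le\rho^{-2(t-1)}|y_{t-1}|_P^2. \tag{13}
$$

*Item 1).* The first bound in (6) follows from (13) with $t=k+1+N$. Also, (13) gives $|y_N|_P\le\rho^N|x_0|_P$. Applying this with $k+1$ as the initial time gives the second bound.

*Item 2).* From (10), (13), Lemma 3 and $P\preceq2W$,

$$
|y_t|_Q^2\le g(y_{t-1})\le4\rho^{2t}|x_0|_W^2,\qquad \sum_{s\ge1}\rho^{-2s}e_s\le|x_0|_W^2. \tag{14}
$$

By the Cauchy–Schwarz inequality, $\sum_{s>t}\sqrt{e_s}\le\rho^{t+1}|x_0|_W/\sqrt{1-\rho^2}$. With (12) this gives (7) for $k\ge1$. The case $k=0$ holds because $Q\preceq W$.

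*Item 3).* Let $C_t$ be the cost of the first $k_t$ closed-loop stages plus the cost of $\pi_t$. Then $C_N\le J_\infty^*(x_0)$, and Lemma 2 gives $C_t\le C_{t-1}+g(y_{t-1})$. Since $J_{\rm cl}(x_0)\le\sup_{t\ge N}C_t$, summing the bound on $g$ in (14) over $t>N$ gives (8). ∎

*Proof of Theorem 2.* Suppose that $\pi_{t-1}$ exists and $y_{t-1}\in\Omega$. Lemma 3 gives $m(y_{t-1})\le\beta$, so case (b) of Lemma 2 applies. Hence $\pi_t$ exists, (11) holds, and $y_t\in\Omega$.

For item 1, start this induction from $y_N\in\Omega$. By (11), $|y_t|_Q^2$ and $e_t$ are $O(\rho^{2t})$, and (12) gives $x(t)=O(\rho^t)$. For item 2, start from $y_0=x_0\in\Omega$. Then (13) holds for all $t\ge1$, and the proofs of (7) and (8) apply with $W=W_1$. ∎

## 4. Properties of the one-step law and the worst horizon

### 4.1 Reduction to horizon one

Without constraints the law becomes an equation. Let $F_N$ be the closed-loop matrix of unconstrained MPC with horizon $N$, and define

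$$
\Sigma_1=G,\qquad \Sigma_{j+1}=G+A(I+\Sigma_jQ)^{-1}\Sigma_jA^T,\qquad E_j=(I+\Sigma_jQ)^{-1}A. \tag{15}
$$

**Proposition 1.** Let $Q,R\succ0$ and suppose there are no constraints. Then $\Sigma_N\succeq0$,

$$
x^*(k+1+N|k+1)=E_N\,x^*(k+N|k),
$$

and $F_N$ and $E_N$ have the same characteristic polynomial.

*Proof.* Regard the cost of $j\ge1$ stages from $x$, with the last state cost omitted, as a function of the inputs. Let $2H_j\succ0$ be its Hessian. Let $\Gamma_j$ be the linear part of the map from the inputs to the terminal state. Then $H_1=R$, $\Gamma_1=B$, and

$$
H_{j+1}=\operatorname{diag}(H_j+\Gamma_j^TQ\Gamma_j,\ R),\qquad \Gamma_{j+1}=[\,A\Gamma_j\ \ B\,].
$$

The identity $\Gamma(H+\Gamma^TQ\Gamma)^{-1}=(I+\Gamma H^{-1}\Gamma^TQ)^{-1}\Gamma H^{-1}$ shows by induction that $\Sigma_j=\Gamma_jH_j^{-1}\Gamma_j^T\succeq0$.

Let $T_jx$ be the optimal terminal state for horizon $j$, with $T_0=I$. The truncated cost is minimised by the sequence $\bar U$ consisting of the optimal plan of length $j-1$ followed by a zero input. Its terminal state is $AT_{j-1}x$. The minimiser $U'$ of the full cost satisfies

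$$
H_j(U'-\bar U)+\Gamma_j^TQT_jx=0.
$$

Multiplying by $\Gamma_jH_j^{-1}$ gives $(I+\Sigma_jQ)T_j=AT_{j-1}$. Together with the principle of optimality, this yields

$$
E_NT_{N-1}=T_N=T_{N-1}F_N.
$$

Hence $T_NF_N=E_NT_N$, which is the stated equation. If $A$ is invertible, so is $T_{N-1}=E_{N-1}\cdots E_1$, and $F_N$ is similar to $E_N$. Both characteristic polynomials are continuous in $A$, so they also agree for singular $A$. ∎

**Remark 4.** By (4), $E_N$ is the closed loop of *one-step* MPC with the same $A$ and $Q$, input matrix $\Sigma_N^{1/2}$ and control weight $I$. Recursion (15) is the Kalman filter Riccati equation. The two factorisations of $T_N$ are of the kind used in the scattering approach to that equation (Friedlander et al., 1976), and we claim no novelty for this algebra.

Now fix only $A$ and $Q\succ0$, and let $\mathcal X=\mathbb R^n$. Call $\limsup_k|x(k)|^{1/k}$ the *rate* of a closed-loop trajectory. Let $\lambda_N^{\rm u}$ be the supremum of the rates of unconstrained MPC with horizon $N$, over all input dimensions and all $B$, $R\succ0$ and $x_0$. Let $\lambda_N^{\rm c}$ be the supremum taken also over all sequences $\mathcal U(k)$ satisfying A1.

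Write $\hat A=Q^{1/2}AQ^{-1/2}$, let $\operatorname{spr}$ denote the spectral radius, and define

$$
\nu=\max\big\{\operatorname{spr}(V^T\hat AV):\ V\in\mathbb R^{n\times d},\ V^TV=I,\ d\in\{1,2\}\big\},
$$

$$
c=\sup\Big\{\prod_{i=1}^p|h_i^T\hat Ah_{i-1}|^{1/p}:\ p\ge1,\ h_i\in\mathbb R^n,\ |h_i|=1,\ h_p=h_0\Big\}.
$$

**Theorem 3 (Horizon one is the worst case).** For every $A$, $Q\succ0$ and $N\ge1$:

1. $\lambda_N^{\rm u}\le\lambda_1^{\rm u}=\nu$.
2. $\lambda_N^{\rm c}\le\lambda_1^{\rm c}=c$.
3. $\nu\le c\le w_0$. All three are equal if $\hat A$ has nonnegative entries, or if $\hat A=\operatorname{diag}(A_1,A_1)$.

**Remark 5.** If $c<1$, every trajectory of every input-constrained MPC in this class converges exponentially. If $c>1$, some one-step MPC in the class has a divergent trajectory. For the two families in item 3, the dividing line is the LMI condition of Theorem 1, and no constraints are needed to produce instability. The theorem compares worst cases. It does not say that a longer horizon improves a particular design.

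*Proof.* After a change of coordinates, $Q=I$ and $\hat A=A$.

*Item 1).* Let $\mu$ be an eigenvalue of $F_N$, and hence of $E_N$. Put $d=1$ if $\mu$ is real and $d=2$ otherwise. There is a real $n\times d$ matrix $V$ with $V^TV=I$ and $E_NV=VS$, where $|\det S|=|\mu|^d$. Then

$$
V^TAV=(I+V^T\Sigma_NV)S.
$$

The first factor has determinant at least one. So $|\mu|^d\le|\det(V^TAV)|\le\nu^d$, and $\lambda_N^{\rm u}\le\nu$.

Conversely, for $V$ attaining $\nu$, take $B=I-VV^T$ and $R=\varepsilon I$. As $\varepsilon\to0$, $F_1$ tends to $VV^TA$, which has the same nonzero eigenvalues as $V^TAV$. Hence $\lambda_1^{\rm u}\ge\nu$.

*Item 2), upper bound.* Let $\sigma>c$. We claim that $|y_t|/\sigma^t$ is bounded. Suppose it is not. By (10), no $y_t$ vanishes, since all later ones would then vanish too. Put $h_t=y_t/|y_t|$. Again by (10),

$$
\kappa_t:=h_t^TAh_{t-1}\ge|y_t|/|y_{t-1}|.
$$

There are infinitely many times at which $|y_t|/\sigma^t$ exceeds all its earlier values. Any two such times $t<t'$ satisfy

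$$
\kappa_{t'}>\sigma,\qquad \prod_{s=t+1}^{t'}\kappa_s>\sigma^{t'-t}.
$$

Choose $\varepsilon>0$ with $\varepsilon\|A\|<\sigma-c$. By compactness of the unit sphere, two of these times have $|h_t-h_{t'}|\le\varepsilon$. Replace $h_{t'}$ by $h_t$ in the last factor. This closes the cycle, and the new factor is at least $\kappa_{t'}(1-\varepsilon\|A\|/\sigma)$. The geometric mean of the cycle is therefore at least $\sigma-\varepsilon\|A\|>c$, a contradiction.

Thus $y_t=O(\sigma^t)$. Then (10) gives $e_t=O(\sigma^{2t})$, and (12) gives $x(t)=O(\sigma^t)$. Hence $\lambda_N^{\rm c}\le c$.

*Item 2), lower bound.* We may assume $c>0$. Take any cycle $(h_t)$ with positive geometric mean, extend it periodically, and fix $\theta\in(0,1)$. Define

$$
x(0)=h_0,\qquad x(t)=\theta h_th_t^TAx(t-1),\qquad d_t=x(t)-Ax(t-1).
$$

The rate of this sequence is $\theta$ times the geometric mean. Let $B=I$, $R=\varepsilon I$ and $\mathcal U(t-1)=\{sd_t:0\le s\le1\}$. The one-step cost at $x(t-1)$ is convex in $s$, and half its derivative at $s=1$ is

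$$
x(t)^Td_t+\varepsilon|d_t|^2=-(\theta^{-1}-1)|x(t)|^2+\varepsilon|d_t|^2.
$$

The ratio $|d_t|/|x(t)|$ is periodic, so for small $\varepsilon$ this derivative is negative for all $t$. One-step MPC then selects $s=1$ and generates the sequence $x(t)$. Letting $\theta\to1$ and taking the supremum over cycles gives $\lambda_1^{\rm c}\ge c$.

*Item 3).* Clearly $\nu=\lambda_1^{\rm u}\le\lambda_1^{\rm c}=c$. For $N=1$ we have $x(t)=y_t$, and Lemmas 2 and 3 give $y_t=O(\rho^t)$ for every $\rho>w_0$. Hence $c\le w_0$.

If $A$ is nonnegative, replacing each entry of $z$ by its modulus does not decrease $|z^HAz|$. So $w_0$ is attained at a real vector, and $w_0\le\nu$.

If $A=\operatorname{diag}(A_1,A_1)$, then $w_0=|z^HA_1z|$ for some unit vector $z=a+\mathrm ib$. The real matrix $V=\begin{bmatrix}a&-b\\ b&a\end{bmatrix}$ has two orthonormal columns. The eigenvalues of $V^TAV$ are $z^HA_1z$ and its conjugate, so again $w_0\le\nu$. ∎

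**Remark 6.** The number $c$ is the generalised spectral radius of the family $\{hh^T\hat A:|h|=1\}$. The cycle-closing argument above is a direct substitute, for this family, for the theorem of Berger and Wang (1992).

### 4.2 Sharpness at every horizon

**Proposition 2.** Let

$$
A=I+\varepsilon\begin{bmatrix}1&-2\\2&-3\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=I,\qquad R=1.
$$

For $0<\varepsilon<1$ the plant is open-loop stable and $w_0=1+\varepsilon$. For each $N$, unconstrained MPC is unstable for all sufficiently small $\varepsilon>0$.

*Proof.* We have $A=(1-\varepsilon)I+4\varepsilon ab^T$ with the orthonormal vectors $a=(1,1)^T/\sqrt2$ and $b=(1,-1)^T/\sqrt2$. So both eigenvalues equal $1-\varepsilon$. Since $|z^Ha|\,|b^Tz|\le\frac12$ for unit $z$, we have $w_0\le1+\varepsilon$. Equality holds because $A_{11}=1+\varepsilon$.

The matrix $\Sigma_N$ is a smooth, positive semidefinite function of $\varepsilon\in\mathbb R$. At $\varepsilon=0$ it equals $\operatorname{diag}(0,s)$ with $s\ge1$. Its $(1,1)$ entry has a minimum there and is therefore $O(\varepsilon^2)$. Its off-diagonal entries are $O(\varepsilon)$. Hence

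$$
\det(I+\Sigma_N)\det(I-E_N)=\det(I+\Sigma_N-A)=-s\varepsilon+O(\varepsilon^2).
$$

For small $\varepsilon>0$, the characteristic polynomial of $E_N$ is negative at $1$ and so has a real root above $1$. Proposition 1 completes the proof. ∎

Since $w_1\le w_0$, the threshold one in Theorems 1 and 2 cannot be raised at any fixed horizon.

**Remark 7.** Convexity cannot be dropped from Theorem 1. Suppose that $|Ax|_Q>|x|_Q$ for some $x$, which is compatible with $w_0<1$. With $B=I$, $\mathcal U=\{0,x-Ax\}$ and small $R$, this $x$ is a nonzero equilibrium of one-step MPC.

### 4.3 Illustrative examples

First consider the unconstrained scalar plant $x^+=ax+bu$ with weights $q,r>0$. The condition of Chen (2010) is $a^2r/(r+b^2q)<1$. Theorem 2 requires only

$$
w_1=\frac{|a|\,r}{r+b^2q}<1.
$$

This is also necessary for stability at all horizons, since $w_1=|F_1|$.

Next consider a chain of $n\ge3$ states in which every link amplifies. Let $Q=I$, and let the only nonzero entries of $A$ be

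$$
A_{j+1,j}=\frac{2j}{\sqrt{4j^2-1}}>1,\qquad j=1,\dots,n-1.
$$

Take any $B$, any $R\succ0$, any constant compact convex $\mathcal U\ni0$, and $\mathcal X=\mathbb R^n$. Since $A$ is nonnegative, $w_0$ is the largest eigenvalue of $(A+A^T)/2$. This is the Jacobi matrix of the Legendre polynomials, whose zeros lie in $(-1,1)$. Thus $w_0<1$, and MPC is globally exponentially stable *for every horizon*.

The condition of Chen (2020) fails here, since the OSVF vanishes on the kernel of $A$ and so is not a CLF.

The cost controllability test uses constants $\gamma_i$ such that the optimal sum of $i$ stage costs $|x|^2+|u|_R^2$ is at most $\gamma_i|x_0|^2$ for all $x_0$. With our horizon convention, the test of Grüne et al. (2010, Theorem 5.4; see also Köhler et al., 2023, Theorem 4) reads

$$
\gamma_{N+1}\prod_{i=2}^{N+1}\big(1-\gamma_i^{-1}\big)<1.
$$

The left side increases with each $\gamma_i>1$ and equals one when $\gamma_i=i$. Let $x_0$ tend to infinity along the first coordinate axis. The bounded inputs become negligible, and the free response grows for $n-1$ steps, so $\gamma_i>i$ for $2\le i\le n$. The test therefore certifies *no horizon $N<n$*, and $n$ can be arbitrarily large.

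## 5. The autonomous agent revisited

The agent of Chen (2020) has

$$
A=\begin{bmatrix}0.7&0.1\\0.8&0.6\end{bmatrix},
$$

with spectral radius about $0.937$. In that paper, one-step MPC with $Q=I$, $B=(0.8,-0.5)^T$ and $R=0.01$ drives it away from the origin.

Take $Q=\operatorname{diag}(q,1)$ with $q>0$, and no state constraints. The matrix $\hat A$ is nonnegative, so by Theorem 3 the worst rate over all horizons, actuators, control weights and convex input constraints is exactly

$$
w_0=0.65+\sqrt{0.0025+\big(0.05\sqrt q+0.4/\sqrt q\big)^2}.
$$

For $q=1$ this is about $1.103$, which explains why the agent could be destabilised. In general, $w_0<1$ is equivalent to $q^2-32q+64<0$, that is,

$$
2.14\approx16-8\sqrt3<q<16+8\sqrt3\approx29.86.
$$

Inside this interval, MPC is globally exponentially stable for every $N$, $B$, $R$ and input constraint satisfying A1. Outside its closure, some unconstrained one-step MPC is unstable. For comparison, $A$ is a strict contraction in $|\cdot|_Q$ only when $q^2-26.56q+64<0$, which is approximately $2.68<q<23.88$.

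## 6. Conclusions

For linear plants with positive definite quadratic cost and convex input constraints containing zero, the predicted terminal state of MPC obeys a one-step law at every horizon. If the numerical radius of the plant in the state weight is below one, this state contracts by itself, and no terminal weight, terminal constraint or minimum horizon is needed. The same law shows that the worst rate over actuators, control weights and time-varying input constraints occurs at horizon one.

For design, one may first test LMI (5) with $\rho<1$ and $W=W_0$, which gives a global guarantee under input constraints. If this fails, or if there are state constraints, the test with $W=W_1$ gives a local guarantee under A2. If both fail, CMPC and the classical remedies remain available.

Several questions are left open. We have not treated the boundary case $c=1$. For constant constraint sets, the worst rate over all horizons lies between $\nu$ and $c$, and we have not determined it when these differ. Finally, Lemma 1 relies on convexity, so nonlinear plants need a different argument.
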